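\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\En}{\mathsf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tV}{\widetilde V}

\begin{document}

\title{Partial majorization and the von Neumann entropy:\\
the effect of an energy constraint on the second state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a state $\rho$ only $m$-partially majorizes a state $\sigma$, the inequality
$S(\rho)\le S(\sigma)$ may fail. We compare the largest violation when both states have
bounded energy with the largest violation when only $\rho$ does. For every Hamiltonian
satisfying the Gibbs condition the two differ by a factor of at most $C=1.38786\ldots$
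This constant is explicit and optimal.

This answers Shirokov's question on the relation between the two corresponding
$\varepsilon$-sufficient majorization dimensions: they agree up to rescaling $\varepsilon$
by $C$. Without rescaling, no function of the smaller dimension bounds the larger one for
all such Hamiltonians. For a one-mode oscillator the two dimensions always coincide, and
for a multi-mode oscillator with fixed energy they coincide for all small $\varepsilon$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\lambda^\rho_1\ge\lambda^\rho_2\ge\ldots$ denote the eigenvalues of a quantum state
$\rho$. If
\begin{equation}\label{maj}
\sum_{i=1}^j\lambda_i^\rho\ge\sum_{i=1}^j\lambda_i^\sigma
\end{equation}
for every $j$, then $S(\rho)\le S(\sigma)$, because the von Neumann entropy $S$ is Schur
concave. If (\ref{maj}) is known only for $j\le m$, one says that $\rho$
\emph{$m$-partially majorizes} $\sigma$, and the entropy inequality may fail.

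Shirokov \cite{Sh1} showed that an energy constraint limits this failure. He defined the
\emph{$\varepsilon$-sufficient majorization dimension} $m(\varepsilon,H,E)$ as the least
$m$ that guarantees the entropy inequality, up to relative error $\varepsilon$, for all
pairs of states with mean energy at most $E$. His upper bound on this number does not use
the energy of $\sigma$. It therefore also bounds the dimension
$\tilde m(\varepsilon,H,E)$ defined with no constraint on $\sigma$. Remark 6 in
\cite{Sh1} asks how the two dimensions are related. In other words, how much could any
bound gain from the second energy constraint?

The closest earlier results are the following. With a trace distance condition in place of
partial majorization, the second constraint gains nothing: the optimal continuity and
semicontinuity bounds of Becker, Datta, Jabbour and Shirokov \cite{BDJS} coincide. The
sequel \cite{Sh2} to \cite{Sh1}, which builds on a construction of Hanson and Datta
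\cite{HD}, treats partial majorization for general Schur concave functions, with a fixed
state $\rho$ and no energy constraint on $\sigma$.

In this article we answer the question for Hamiltonians satisfying the Gibbs condition.
Theorem \ref{T1} states that
$$
m(\varepsilon,H,E)\le\tilde m(\varepsilon,H,E)\le m(\varepsilon/C,H,E),
\qquad C=1.38786\ldots,
$$
and gives a Hamiltonian for which no smaller constant works. Theorem \ref{T2} gives
Hamiltonians for which the two dimensions, taken at the same $\varepsilon$, are
arbitrarily far apart. Theorem \ref{T3} shows that they are equal for a one-mode
oscillator and, for small $\varepsilon$, for a multi-mode oscillator.

\section{Preliminaries}

By a \emph{Hamiltonian} we mean an operator
$H=\sum_{i=1}^\infty h_i|\tau_i\rangle\langle\tau_i|$, where $\{\tau_i\}$ is an
orthonormal basis and $0=h_1\le h_2\le\ldots$, that satisfies the \emph{Gibbs condition}
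$$
Z(\beta)\doteq\Tr e^{-\beta H}<+\infty\quad\text{for all }\beta>0.
$$
The assumption $h_1=0$ only fixes the origin of the energy scale. Let $\eta(x)=-x\ln x$,
so that $S(\rho)=\Tr\eta(\rho)$. For $E>0$ let $\mathfrak C_{H,E}$ be the set of states
with $\Tr H\rho\le E$, and let $F_H(E)\in(0,+\infty)$ be the maximum of $S$ on this set.

Write $\mathfrak S_m(\rho)$ for the set of states $m$-partially majorized by $\rho$. The
two maximal violations are
\begin{align*}
V_m(E)&\doteq\sup\{S(\rho)-S(\sigma)\mid\rho\in\mathfrak C_{H,E},\
 \sigma\in\mathfrak S_m(\rho)\cap\mathfrak C_{H,E}\},\\
\tV_m(E)&\doteq\sup\{S(\rho)-S(\sigma)\mid\rho\in\mathfrak C_{H,E},\
 \sigma\in\mathfrak S_m(\rho)\}.
\end{align*}
They are nonnegative and non-increasing in $m$, and they tend to zero as $m\to\infty$
\cite{Sh1}. The dimensions introduced in \cite{Sh1} are
\begin{align*}
m(\varepsilon,H,E)&=\min\{m\in\N\mid V_m(E)\le\varepsilon F_H(E)\},\\
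\tilde m(\varepsilon,H,E)&=\min\{m\in\N\mid \tV_m(E)\le\varepsilon F_H(E)\}.
\end{align*}

For a nonnegative sequence $\bar v=\{v_i\}$, not necessarily normalized, we put
$S(\bar v)=\sum_i\eta(v_i)$ and $\En(\bar v)=\sum_ih_iv_i$. If $\sum_iv_i=n$ and $z_i>0$,
the log-sum inequality reads
\begin{equation}\label{logsum}
S(\bar v)+\sum_iv_i\ln z_i\le n\ln\sum_iz_i+\eta(n).
\end{equation}

For a real $n\ge0$ with fractional part $\{n\}$, let
$\bar u^n=(1,\ldots,1,\{n\},0,\ldots)$ be the sequence with sum $n$, and let
$\delta(n)\doteq\eta(\{n\})=S(\bar u^n)$. This sequence majorizes every $\bar v$ with
entries in $[0,1]$ and sum $n$, so $S(\bar v)\ge\delta(n)$ for such $\bar v$ \cite{MOA}.

We put $\theta=\ln4$ and
$$
L(y)\doteq\min_{k\in\N}\,(\ln k+y/k),\qquad y\ge0.
$$
This function is continuous and increasing. The minimum is attained at $k=1$ on
$[0,\theta]$, at $k=2$ on $[\theta,6\ln\frac32]$, and at $k=3$ on
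$[6\ln\frac32,12\ln\frac43]$. We have
\begin{equation}\label{Lb}
L(y)\ge1+\ln y\quad(y>0),\qquad L(y)\le1+\ln y+\frac1{4y}\quad(y\ge1).
\end{equation}
For the second bound, take the integer $k$ nearest to $y$ and use $\ln(k/y)\le k/y-1$.
Moreover,
\begin{equation}\label{int}
x\le L(y)\quad\Rightarrow\quad nx+\eta(n)-\delta(n)\le y\quad\text{for all real }n\ge0.
\end{equation}
Indeed, this holds at integers by the definition of $L$, and $\eta(n)-\delta(n)$ is convex
between consecutive integers. The use of $\bar u^n$ and this reduction to integers are
familiar from entropy bounds in terms of the largest probability, see \cite{FM}.

For $D\ge1$ let $r(D)$ be the root of $r+L(r)=\ln D$. With $D_*=3^9/2^8=76.886\ldots$ we
have
\begin{equation}\label{r}
r(D)=\tfrac23\ln\tfrac D2\ \text{ on }[16,D_*],\qquad
r(D)=\tfrac34\ln\tfrac D3\ \text{ on }[D_*,299].
\end{equation}
Finally, we put
$$
J_m=\sum_{i\le m}h_i,\qquad B_m(\beta)=\sum_{i>m}e^{-\beta h_i}.
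$$
If $h_m>0$, let $b_m$ be the unique positive root of
\begin{equation}\label{bm}
\ln B_m(b)=L(bJ_m).
\end{equation}
It exists because the left side decreases from $+\infty$ to $-\infty$, while the right
side increases.

\section{The main results}

\subsection{The optimal comparison}

Let $\alpha=3.37792\ldots$ be the root of $\alpha+1-e^{-\alpha}=\ln77$, and let
\begin{equation}\label{C}
C\doteq\frac{\alpha}{r(77)}=\frac{4\alpha}{3\ln(77/3)}=1.38786\ldots
\end{equation}

\begin{theorem}\label{T1}
\emph{A)} For every Hamiltonian $H$, every $E>0$ and every $m\in\N$,
\begin{equation}\label{main}
V_m(E)\le\tV_m(E)\le C\,V_m(E).
\end{equation}
Hence, for all $\varepsilon>0$,
$$
m(\varepsilon,H,E)\le\tilde m(\varepsilon,H,E)\le m(\varepsilon/C,H,E).
$$

\emph{B)} The constant $C$ is optimal in both statements. Let $H_*$ have the simple
eigenvalue $0$ and the eigenvalues $j!$, $j\in\N$, each of multiplicity $78$. Then for
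every $E>0$
$$
\limsup_{m\to\infty}\ \tV_m(E)/V_m(E)=C,
$$
and for each $c\in[1,C)$ there are arbitrarily small $\varepsilon$ with
$\tilde m(\varepsilon,H_*,E)>m(\varepsilon/c,H_*,E)$.
\end{theorem}

\begin{remark}
Part A is a lower bound on $V_m(E)$. The two states in each pair constructed in its proof
have the same $m$ largest eigenvalues. So even if we add the second energy constraint
\emph{and} require equality in (\ref{maj}) for all $j\le m$, the maximal violation drops by
a factor of at most $C$.
\end{remark}

The proof also determines both violations up to the factor $C$ for large $m$.

\begin{proposition}\label{P1}
For every Hamiltonian, every $E>0$ and every $m$ with $h_m>0$,
$$
b_m\min\Bigl\{E,\frac{J_{m+1}}{m+1}\Bigr\}\le V_m(E)\le\tV_m(E)\le C\,b_mE.
$$
\end{proposition}

For fixed $E$ the minimum equals $E$ for all large $m$, since $h_i\to\infty$.

\subsection{On the comparison at the same value of $\varepsilon$}

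The rescaling of $\varepsilon$ in Theorem \ref{T1} cannot be traded for any enlargement of
the dimension.

\begin{theorem}\label{T2}
For every nondecreasing function $f:\N\to\N$ there is a Hamiltonian $H$ with the following
property. For each $E>0$ there is a sequence $\varepsilon_j\to0$ such that
$$
\tilde m(\varepsilon_j,H,E)>f\bigl(m(\varepsilon_j,H,E)\bigr).
$$
\end{theorem}

These results, and Theorem \ref{T3} below, are proved in Section 5.

\section{The case of quantum oscillators}

\begin{theorem}\label{T3}
\emph{A)} Let $H=\hat N$ be the number operator, so that $h_i=i-1$. Then
$V_m(E)=\tV_m(E)$ for all $m\in\N$ and $E>0$. Hence
$m(\varepsilon,\hat N,E)=\tilde m(\varepsilon,\hat N,E)$ for all $\varepsilon>0$.

\emph{B)} Let $h_i\sim c\,i^{1/d}$ as $i\to\infty$, where $c>0$ and $d\ge2$ is an integer.
Then there is $m_0$ such that $V_m(E)=\tV_m(E)$ for all $m\ge m_0$ and $E>0$. Hence, for
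each $E>0$, $m(\varepsilon,H,E)=\tilde m(\varepsilon,H,E)$ for all sufficiently small
$\varepsilon$.
\end{theorem}

Part B covers a $d$-mode oscillator with arbitrary positive frequencies, since the number
of its eigenvalues below $x$ is asymptotic to a multiple of $x^d$.

\begin{example}
Let $H=\hat N$ and $m\ge2$. We show in Section 5.4 that $b_m\ge0.62/m$. On the other hand,
$B_m(b)\le e^{-b(m-1)}/b$. So (\ref{Lb}) and (\ref{bm}) give $z^2e^{1+z}\le2$ for
$z=(m-1)b_m$, whence $z<0.63$. By Proposition \ref{P1}, for fixed $E$ and all small
$\varepsilon$,
$$
\frac{0.62\,E}{\varepsilon F_{\hat N}(E)}\le m(\varepsilon,\hat N,E)
=\tilde m(\varepsilon,\hat N,E)\le\frac{0.88\,E}{\varepsilon F_{\hat N}(E)}.
$$
The estimate of the violation used in \cite[Corollary 2]{Sh1} is at least $\eta(E/(m+1))$
when $m+1\ge E$. The bound on the dimension obtained there is thus of order at least
$\varepsilon^{-1}\ln(1/\varepsilon)$. It can be improved to order $\varepsilon^{-1}$ and no
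further, and none of this gain comes from the energy of $\sigma$.
\end{example}

\section{The classical versions of the results and their proofs}

Entropy and partial majorization depend only on spectra. Also
$\sum_ih_i\lambda_i^\rho\le\Tr H\rho$ for every state $\rho$
\cite[Proposition II-3]{BDJ}. So $V_m$ and $\tV_m$ do not change if we consider only states
diagonal in the basis $\{\tau_i\}$, that is, probability distributions $\bar p,\bar q$
with energies $\En(\bar p),\En(\bar q)$. In upper bounds we may assume that both are
non-increasing.

\subsection{Reduction and construction of pairs}

As in \cite{Sh1,Sh2}, we start by replacing $\bar q$ with a distribution that majorizes
it. Our replacement differs from the one used there in that it is still $m$-partially
majorized by $\bar p$.

\begin{lemma}\label{red}
Let $\bar p,\bar q$ be non-increasing distributions such that $\bar p$ $m$-partially
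majorizes $\bar q$, $\En(\bar p)\le E$ and $G\doteq S(\bar p)-S(\bar q)>0$. Then there are
$t>0$, a real $n\ge1$ and a nonnegative sequence $\bar a$ such that
\begin{gather*}
\sum_{i\le m}a_i=m,\qquad\sum_{i\le m}h_ia_i\le J_m,\qquad
\sum_{i>m}a_i=n,\qquad a_i\le1\ \ (i>m),\\
t(m+n)\le1,\qquad t\,\En(\bar a)\le E,\qquad G\le t\,[S(\bar a)-\delta(n)].
\end{gather*}
If $G>V_m(E)$, then also $\En(\bar a)<\En(\bar u^{m+n})$.
\end{lemma}

\begin{proof}
Let $P_j,Q_j$ be the partial sums of $\bar p,\bar q$, and let $x=1-P_m$. Then $x>0$, since
otherwise $\bar p$ would majorize $\bar q$. Put
$$
t=\min\{x,\max\{q_m,p_{m+1}\}\},\qquad n=x/t\ge1.
$$
We have $t\ge p_{m+1}>0$ and $mt\le P_m$, so $t(m+n)\le1$. Define $\bar q^*$ by its
partial sums
$$
Q^*_j=\begin{cases}\min\{P_j,\,P_m+t(j-m)\},&0\le j\le m,\\
\min\{1,\,P_m+t(j-m)\},&j>m.\end{cases}
$$

We check that $Q_j\le Q_j^*$. Let $j\le m$. If $t\le q_m$, then $Q_j\le Q_m-t(m-j)$.
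Otherwise $t\le p_{m+1}$, and $Q_j\le P_j\le P_m-t(m-j)$. Now let $j>m$. If $t\ge q_m$,
then $Q_j\le P_m+t(j-m)$. Otherwise $t=x$, and $Q_j^*=1$.

On $0\le j\le m$ the sequence $Q_j^*-tj=\min\{P_j-tj,P_m-tm\}$ is concave and is maximal
at $j=m$. So its increments $\pi_1,\ldots,\pi_m$ are nonnegative and non-increasing. Put
$\pi_i=0$ for $i>m$. Then $\bar q^*=\bar\pi+t\bar u^{m+n}$. This is a non-increasing
distribution that majorizes $\bar q$ and is $m$-partially majorized by $\bar p$. If
$\pi_i>0$, then $Q^*_{i-1}=P_{i-1}$, and so $q_i^*\le p_i$.

Define $\bar a$ by $\bar p=\bar\pi+t\bar a$. Then $a_i\ge0$, and $a_i\ge1$ whenever
$\pi_i>0$. For $j\le m$ we have $\sum_{i\le j}a_i=j+(P_j-Q_j^*)/t\ge j$, with equality at
$j=m$. Summation by parts gives $\sum_{i\le m}h_ia_i\le J_m$. The claims about the entries
$a_i=p_i/t$, $i>m$, and the bound $t\,\En(\bar a)\le E$ are immediate.

By concavity, $\eta(\pi+ta)-\eta(\pi+t)\le\eta(ta)-\eta(t)$ for $a\ge1$ and $\pi\ge0$.
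Hence
$$
G\le S(\bar p)-S(\bar q^*)\le S(t\bar a)-S(t\bar u^{m+n})=t\,[S(\bar a)-\delta(n)].
$$
If $G>V_m(E)$, the first of these inequalities forces $\En(\bar q^*)>E\ge\En(\bar p)$.
This is the last claim.
\end{proof}

\begin{lemma}\label{con}
Let $\bar w$ be a distribution on $\{m+1,m+2,\ldots\}$, and let $k\ge1$ and $t>0$ be real
numbers. Suppose that $kw_i\le1$ for all $i$, $t(m+k)\le1$ and
$t(J_m+k\,\En(\bar w))\le E$. Then
$$
V_m(E)\ge t\,[kS(\bar w)+\eta(k)-\delta(k)].
$$
\end{lemma}

\begin{proof}
Let $\bar q=t\bar u^{m+k}+(1-t(m+k))\bar u^1$. Put $p_i=q_i$ for $i\le m$ and $p_i=tkw_i$
for $i>m$. Since $p_i\le t$ for $i>m$, the two distributions have the same $m$ largest
entries, and $\En(\bar q)\le\En(\bar p)\le E$. The stated quantity equals
$S(\bar p)-S(\bar q)$.
\end{proof}

The next estimate is the one that exploits the energy of the second state.

\begin{lemma}\label{two}
Let $h_m>0$, $\lambda>0$ and $D\ge\max\{1,B_m(\lambda)\}$. Then
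$$
V_m(E)\le E\,\bigl(\lambda+r(D)/h_m\bigr).
$$
\end{lemma}

\begin{proof}
Let $\bar p,\bar q$ be non-increasing distributions of energy at most $E$, and let
$\bar p$ $m$-partially majorize $\bar q$. We may assume that $t\doteq q_m>0$, since
otherwise $\bar p$ majorizes $\bar q$. Put $\bar a=\bar p/t$, $\bar c=\bar q/t$ and
$\xi(x)=\eta(x)+x$. Then
$$
G\doteq S(\bar p)-S(\bar q)=t\sum_i[\xi(a_i)-\xi(c_i)].
$$
By concavity, the terms with $i\le m$ add up to at most $-\sum_{i\le m}(a_i-c_i)\ln c_i$.
This is nonpositive by summation by parts, since $\ln c_1\ge\ldots\ge\ln c_m=0$.

Let $\nu=\sum_{i>m}a_i$ and $n=\sum_{i>m}c_i$, so that $\nu\le n$. Since $c_i\le1$ for
$i>m$, we have $\sum_{i>m}\xi(c_i)\ge n+\delta(n)$. By (\ref{logsum}),
$$
\sum_{i>m}\xi(a_i)\le\lambda E/t+\nu\ln(eD/\nu).
$$
The function $\nu\ln(eD/\nu)$ increases on $[0,D]$ and has maximum $D$. If $n\ge D$, we get
$G\le\lambda E$. If $n<D$, we apply (\ref{int}) with $x=\ln D-r(D)$ and $y=r(D)$ to get
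$$
G\le\lambda E+t\,[n\ln D+\eta(n)-\delta(n)]\le\lambda E+t(n+1)r(D).
$$
It remains to note that $t(n+1)h_m\le\En(\bar q)\le E$.
\end{proof}

\subsection{Proofs of Theorem \ref{T1}A and Proposition \ref{P1}}

Write $\bar w^\gamma$ for the distribution with entries $e^{-\gamma h_i}/B_m(\gamma)$,
$i>m$. Its energy is continuous in $\gamma$ and tends to $+\infty$ as $\gamma\to0$.

\begin{proof}[Proof of Theorem \ref{T1}A]
Take a pair with $G>0$, and let $t,n,\bar a$ be given by Lemma \ref{red}. We must show that
$G\le CV_m(E)$. Put
\begin{gather*}
\bar w=\{a_i/n\}_{i>m},\qquad s=S(\bar w),\qquad\mu=\En(\bar w),\qquad J=J_m,\\
T=ns+\eta(n)-\delta(n),\qquad E'=t\,\En(\bar a)\le\min\{E,\ t(J+n\mu)\}.
\end{gather*}
Let $A(b)=\sum_{i\le m}(1-e^{-Cbh_i})$. We sum the inequalities
$\eta(a_i)+a_i-Cbh_ia_i\le e^{-Cbh_i}$ over $i\le m$ and obtain
\begin{equation}\label{star}
G-CbE'\le t\,[T-Cbn\mu-A(b)]\qquad\text{for all }b\ge0.
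\end{equation}
In particular, $0<G\le tT$. If $h_m=0$, then Lemma \ref{con} with $k=n$ gives
$V_m(E)\ge tT\ge G$, so $V_m(E)=\tV_m(E)$ in this case.

Otherwise we rescale $H$ and $E$ so that $h_m=1$. Then $1\le J\le m$ and $\mu\ge1$. By
concavity,
\begin{equation}\label{A}
A(b)\ge bJ\,\omega(b),\qquad\text{where }\ \omega(b)\doteq(1-e^{-Cb})/b.
\end{equation}
Put $R=T/(J+n\mu)>0$.

\emph{Case 1: $RJ\le\theta n$.} Apply Lemma \ref{con} to $\bar w$ and $k=n$, with
$E'/(J+n\mu)\le t$ in the role of $t$. This gives $V_m(E)\ge RE'$. By (\ref{A}) and
inequality (\ref{N1}) of Lemma \ref{num} below,
$$
T-CRn\mu-A(R)\le RJ(1-\omega(R))-(C-1)Rn\le0.
$$
So (\ref{star}) gives $G\le CRE'\le CV_m(E)$.

\emph{Case 2: $RJ>\theta n$.} If $\mu\le\En(\bar w^{b_m})$, put $\gamma=b_m$. Otherwise
choose $\gamma<b_m$ with $\En(\bar w^\gamma)=\mu$. Let $s'=S(\bar w^\gamma)$ and
$\mu'=\En(\bar w^\gamma)\ge\mu$. Define $b>0$ by
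\begin{equation}\label{b}
s'-b\mu'=L(bJ).
\end{equation}
We have $s'-\gamma\mu'=\ln B_m(\gamma)\ge L(\gamma J)$, with equality if $\gamma=b_m$.
Hence $b\ge\gamma$, and either $b=\gamma$ or $\mu'=\mu$. It follows that the numbers
$$
z_i=\exp\bigl(-\gamma(h_i-1)-(b-\gamma)(\mu'-1)\bigr)\in(0,1],\qquad i>m,
$$
and their sum $D$ satisfy
$$
\ln D=b+L(bJ),\qquad\sum_{i>m}w_i\ln z_i=-b(\mu-1).
$$
Apply (\ref{logsum}) to $\bar w$ twice, with the weights $z_i$ and with the weights
$z_i^C$. In the second case use Lemma \ref{key} below. We get
$$
s-b\mu\le L(bJ),\qquad s-Cb\mu\le L(A(b)).
$$
By (\ref{int}), the first inequality gives $R\le b$. The second gives $T-Cbn\mu\le A(b)$,
and so, by (\ref{star}),
\begin{equation}\label{Gb}
G\le CbE'.
\end{equation}

It remains to show that $V_m(E)\ge bE'$. Let $k$ attain the minimum defining $L(bJ)$.
Comparing $k$ with $2k$ gives $bJ\le\theta k$. Since $bJ\ge RJ>\theta n$, we have $k>n$.
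Also $k\le D$, so $kw_i^\gamma=kz_i/D\le1$. Put $t'=E'/(J+k\mu')$. The function
$\nu\mapsto(J+\nu\mu)/(m+\nu)$ is nondecreasing because $J\le m\mu$. Therefore
$$
t'(m+k)\le t\,\frac{(J+n\mu)(m+k)}{J+k\mu}\le t(m+n)\le1.
$$
Lemma \ref{con} and (\ref{b}) now give $V_m(E)\ge t'k(s'-\ln k)=bE'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
With $\gamma=b=b_m$, the derivation of (\ref{Gb}) is valid for every pair with $G>0$,
whatever the values of $R$ and $\mu$. This proves the upper bound.

For the lower bound, let $k$ attain the minimum defining $L(b_mJ_m)$, and let
$\bar w=\bar w^{b_m}$. Put $Y=J_m+k\,\En(\bar w)$. By (\ref{bm}) we have $k\le B_m(b_m)$
and $k(S(\bar w)-\ln k)=b_mY$. Apply Lemma \ref{con} with $t=\min\{E/Y,1/(m+k)\}$, and note
that $Y/(m+k)\ge J_{m+1}/(m+1)$.
\end{proof}

\subsection{Proofs of Theorem \ref{T1}B and Theorem \ref{T2}}

\begin{proof}[Proof of Theorem \ref{T1}B]
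Let $m=m_j=78(j-1)+2$ and $j\to\infty$. Then $h_m=\ldots=h_{m+77}=j!$ and $J_{m-1}=o(j!)$.
For $\lambda=1/(\sqrt j\,j!)$ we have
$$
B_m(\lambda)\le77+78\sum_{l\ge1}e^{-l\sqrt j}=77+o(1).
$$
So Lemma \ref{two} gives $V_m(E)\le(r(77)+o(1))E/j!$.

Put $a=e^{-\alpha}>1/77$ and $v=1+(1-a)/(m-2)$. Consider
$$
\bar p=\bigl(1-mt,\underbrace{vt,\ldots,vt}_{m-2},at,
 \underbrace{\tfrac t{77},\ldots,\tfrac t{77}}_{77},0,\ldots\bigr),\qquad
\bar q=\bigl(1-mt,\underbrace{t,\ldots,t}_{m},0,\ldots\bigr),
$$
where $t$ is chosen so that $\En(\bar p)=E$. Then $t\sim E/((1+a)j!)$. For large $j$ both
sequences are non-increasing distributions, and $\bar p$ $m$-partially majorizes $\bar q$.
By the definition of $\alpha$,
\begin{align*}
S(\bar p)-S(\bar q)&=t\,[(m-2)\eta(v)+\eta(a)+\ln77]\\
&=t\,[-(1-a)+a\alpha+\ln77+o(1)]=t\,[(1+a)\alpha+o(1)].
\end{align*}
Hence $\tV_m(E)\ge(\alpha+o(1))E/j!$. Together with (\ref{C}) and part A, this shows that
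$\tV_{m_j}(E)/V_{m_j}(E)\to C$.

For $c<C$ put $\varepsilon_j=cV_{m_j}(E)/F_{H_*}(E)$. These numbers are positive and tend
to zero. For large $j$ we have
$m(\varepsilon_j/c,H_*,E)\le m_j<\tilde m(\varepsilon_j,H_*,E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $H$ have the simple eigenvalue $0$ and eigenvalues $\Lambda_1<\Lambda_2<\ldots$ of
multiplicities $D_1,D_2,\ldots$, defined as follows. Put $\Lambda_1=D_1=1$. For $j\ge2$
put $m_j=2+D_1+\ldots+D_{j-1}$ and $M_j=f(m_j)$. Since $\ln D-r(D)=L(r(D))\to\infty$ as
$D\to\infty$, we can choose $D_j$ with
$$
\ln D_j-M_j\ln M_j\ge r(D_j)+2.
$$
Then put $\Lambda_j=jM_j\Lambda_{j-1}\ln D_j$. For $j\ge2$ we have $D_j\ge e^2$ and
$D_je^{-\beta\Lambda_j}\le D_j^{1-\beta j}$, so the Gibbs condition holds.

We have $h_{m_j}=\Lambda_j$ and
$B_{m_j}(1/\Lambda_j)\le D_j-1+\sum_{i>j}D_i^{1-i}\le D_j$. By Lemma \ref{two},
$$
V_{m_j}(E)\le\frac{E\,(r(D_j)+1)}{\Lambda_j}\doteq\varepsilon_jF_H(E).
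$$
The middle expression is at most $E/j$, so $\varepsilon_j\to0$.

Now write $M=M_j$ and $t=E/(M+\Lambda_j)$. For large $j$ we have $(M+2)t\le1$. Let $\bar q$
consist of the entry $1-(M+1)t$ followed by $M+1$ entries $t$. Let $\bar p$ have $p_1=q_1$,
$p_2=Mt$, and weight $t/D_j$ on each eigenvector with eigenvalue $\Lambda_j$. Then
$\En(\bar p)=E$. Since $p_1=q_1$ and $p_1+p_2=1-t$, the distribution $\bar p$
$(M+1)$-partially majorizes $\bar q$. Hence
$$
\tV_{M+1}(E)\ge t\,(\ln D_j-M\ln M)\ge\frac{E\,(r(D_j)+2)}{M+\Lambda_j}
>\varepsilon_jF_H(E),
$$
where the last step uses $\Lambda_j>M(r(D_j)+1)$. Thus $m(\varepsilon_j,H,E)\le m_j$ and
$\tilde m(\varepsilon_j,H,E)>f(m_j)$ for all large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

The case $h_m=0$ was settled in Section 5.2. Suppose that $h_m>0$ and $\tV_m(E)>V_m(E)$.
Apply Lemma \ref{red} to a pair with $G>V_m(E)$, and put $N=m+n\ge m+1$. Then
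$$
X\doteq\En(\bar a)<X_N\doteq\En(\bar u^N).
$$
Take any $\beta>0$ with $Z(\beta)\le N$. By (\ref{logsum}),
$$
G\le t\,[\beta X+N\ln(Z(\beta)/N)-\delta(N)].
$$
The last two terms are nonpositive, so multiplying them by $X/X_N$ can only increase the
right side. Since $G>0$ and $tX\le\min\{E,X_N/N\}$, we obtain
\begin{equation}\label{K}
G\le K\min\{E,X_N/N\},\qquad K\doteq\beta+\frac{N\ln(Z(\beta)/N)-\delta(N)}{X_N}.
\end{equation}
In both parts we show that Proposition \ref{P1} then gives $V_m(E)\ge G$, a contradiction.

\smallskip
A) Here $m\ge2$. Take $\beta=2/N$. Then
$Z(\beta)\le e^{\beta/2}/\beta=Ne^{1/N}/2\le N$. With $x=\{N\}$ we have
$2X_N=N(N-1)+x(1-x)$. Since $\eta(x)\ge x(1-x)$,
$$
KX_N\le N-1+x(1-x)/N+1-N\ln2-\eta(x)\le N(1-\ln2).
$$
As $X_N/N\ge m/2$, inequality (\ref{K}) gives
$$
G\le(1-\ln2)\min\{2E/m,1\}<0.31\min\{2E/m,1\}.
$$
Proposition \ref{P1} gives $V_m(E)\ge b_m\min\{E,m/2\}$. So it suffices to prove that
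$b_m\ge0.62/m$.

Put $b=0.62/m$ and $y=bJ_m=0.31(m-1)\ge0.31$. We claim that $L(y)\le1+\ln(y+0.31)$. On
$[0.31,1]$ we have $L(y)=y$, and the claim follows by concavity from its validity at the
endpoints. For $y\ge1$ it follows from (\ref{Lb}), since
$\ln(1+0.31/y)\ge(\ln1.31)/y>1/(4y)$. Therefore
$$
L(bJ_m)\le1+\ln(0.31m)<\ln m-0.17,\qquad
\ln B_m(b)\ge-0.62-\ln b>\ln m-0.15.
$$
This shows that $b_m>b$.

\smallskip
B) By rescaling we may assume that $c=1$. Comparison with integrals gives
$Z(\beta)\sim d!\,\beta^{-d}$ as $\beta\to0$ and $X_N\sim\frac d{d+1}N^{1+1/d}$ as
$N\to\infty$. Note that $J_m=X_m$. Put
$$
c_d=d+\ln\frac{d!}{(d+1)^d},\qquad\kappa=\frac{d+1}d\,c_d.
$$
We have $c_2=0.495\ldots$ and $c_d-c_{d-1}=1-d\ln(1+1/d)\in(0,\frac1{2d})$. Hence
$0<c_d\le(d+1)/6$ and $0<\kappa\le(d+1)/4$.

Take $\beta=(d+1)N^{-1/d}$. Then $Z(\beta)/N\to d!/(d+1)^d<1$ and $K\sim\kappa N^{-1/d}$.
So (\ref{K}) gives
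$$
G\le(\kappa+o(1))\min\{Em^{-1/d},\ d/(d+1)\}\qquad\text{as }m\to\infty,
$$
uniformly in $E$ and $N>m$. By Proposition \ref{P1}, it suffices to find $\kappa'>\kappa$
such that $b_m\ge\kappa'm^{-1/d}$ for all large $m$.

For $b=\kappa'm^{-1/d}$ we have, using (\ref{Lb}),
$$
\frac{B_m(b)}m\ge\frac{Z(b)-m}m\to\frac{d!}{\kappa'^{\,d}}-1,\qquad
\frac{e^{L(bJ_m)}}m\to\frac{e\,\kappa'd}{d+1}.
$$
At $\kappa'=\kappa$ the first limit is strictly larger than the second, because
$$
d!/\kappa^d\ge(4/e)^de^{c_d}>2e^{c_d}>1+e\,c_d.
$$
By continuity the same holds for some $\kappa'>\kappa$, and then $b_m>b$ for large $m$.

This gives $m_0$, which we take with $h_{m_0}>0$. Then $V_{m_0}(E)>0$, and the two
dimensions coincide whenever $\varepsilon F_H(E)<V_{m_0}(E)$. \qed

\subsection{The inequalities that determine $C$}

The numerical inequalities below are evaluations of elementary functions at single points.
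They use only that $1.3878<C<1.388$.

\begin{lemma}\label{num}
The function $\omega$ defined in (\ref{A}) satisfies
\begin{align}
\theta\,(1-\omega(b))&\le(C-1)b&&\text{for all }b>0,\label{N1}\\
0.011-\ln\omega(b)&\le(C-1)b&&\text{for all }b\ge1.8.\label{N2}
\end{align}
\end{lemma}

\begin{proof}
For (\ref{N1}) it suffices to show that $\psi(b)=0.279b^2-b+1-e^{-1.387b}\ge0$. The
function $\psi''$ increases and changes sign at some $b_0\in(0,1)$. We have
$$
\psi(1.4)>0.003,\qquad-0.02<\psi'(1.4)<0<\psi'(1.5).
$$
By convexity, the minimum of $\psi$ on $[b_0,\infty)$ is attained in $[1.4,1.5]$ and
exceeds $0.001$. On $[0,b_0]$ use concavity and $\psi(0)=0$.

For (\ref{N2}) it suffices to show that $\chi(b)=e^{0.387b}-e^{-b}-1.0111\,b\ge0$ on
$[1.8,\infty)$. There $\chi$ is convex. Since $\chi(2.2)>0.007$ and $0<\chi'(2.2)<0.007$,
its tangent at $2.2$ is positive on that interval.
\end{proof}

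\begin{lemma}\label{key}
Let $h_m=1$ and $b>0$. Let the numbers $z_i\in[0,1]$ have sum $D$, where
$\ln D=b+L(bJ_m)$. Then
$$
\ln\sum_iz_i^C\le Cb+L(A(b)),\qquad\text{where }\ A(b)=\sum_{i\le m}(1-e^{-Cbh_i}).
$$
\end{lemma}

\begin{proof}
Write $y=bJ_m\ge b$, $A=A(b)$ and $\omega=\omega(b)$. Since $\bar u^D$ majorizes
$\{z_i\}$,
$$
\sum_iz_i^C\le\varphi(D)\doteq\lfloor D\rfloor+\{D\}^C\le D.
$$
By (\ref{A}) we have $A\ge\omega y$. So the lemma holds whenever
\begin{equation}\label{suff}
L(y)-L(\omega y)\le(C-1)b.
\end{equation}
We prove (\ref{suff}) in the first two cases below and argue directly in the third.

\emph{Case 1: $b\le1.8$.} Then $\omega\ge\omega(1.8)>1/2$, and we may assume $\omega<1$.
For each $k\in\N$,
\begin{align*}
L(y)&\le(2\omega-1)\Bigl(\ln k+\frac yk\Bigr)+(2-2\omega)\Bigl(\ln2k+\frac y{2k}\Bigr)\\
&=\ln k+\frac{\omega y}k+\theta(1-\omega).
\end{align*}
Minimizing over $k$ and using (\ref{N1}) gives (\ref{suff}).

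\emph{Case 2: $b>1.8$ and $y\ge2.7$.} There is an integer $k\ge3$ with
$y/k\in[0.86,1.15]$. On this interval $x-1-\ln x<0.011$, so $L(y)<1+\ln y+0.011$. Now
(\ref{suff}) follows from (\ref{Lb}) and (\ref{N2}).

\emph{Case 3: $1.8<b\le y<2.7$.} Here
$$
\ln D-Cb=L(y)-(C-1)b<\ln3+0.9-0.387\cdot1.8<\theta.
$$
Since $L(A)\ge\min\{A,\theta\}$, it suffices to prove that $\ln\varphi(D)\le Cb+A$.

We first reduce to $J_m=1$. Put $v=C(y-b)=Cb\sum_{i<m}h_i<1.25$. By subadditivity and
concavity of $1-e^{-x}$,
$$
A\ge(1-e^{-Cb})+(1-e^{-v})\ge1-e^{-Cb}+v/2.
$$
Let $D_0=e^{b+L(b)}$, so that $b=r(D_0)$ and $D_0\in(29,110)$. Since $b>\theta$, we have
$\ln(D/D_0)=L(y)-L(b)\le(y-b)/2$. The continuous function $\varphi$ satisfies
$x\varphi'(x)\le C\varphi(x)$ at non-integer points. Hence
$\ln\varphi(D)\le\ln\varphi(D_0)+v/2$. It remains to prove that
\begin{equation}\label{last}
\ln\varphi(D_0)\le\Phi(r(D_0)),\qquad\Phi(b)\doteq Cb+1-e^{-Cb}.
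\end{equation}

The function $\Phi$ is increasing and concave. By the definition of $C$,
$$
\Phi(r(77))=\ln77.
$$
We also need three evaluations:
\begin{gather*}
\Phi(1.8)>3.41>\ln2+2.7,\qquad\Phi(r(76))>4.3309>\ln76,\\
\Phi(r(D_*))>4.3420>4.3419>\ln\varphi(D_*).
\end{gather*}
We use (\ref{r}) in each of the following three ranges.

If $D_0\le76$, then $b\in[1.8,r(76)]$ and $\ln D_0=\ln2+3b/2$. The concave function
$\Phi(b)-\ln2-3b/2$ is positive at both ends of this interval, and (\ref{last}) follows.

If $D_0\ge77$, then $\Phi(r(D_0))\ge\ln77+\frac34C\ln(D_0/77)\ge\ln D_0$, because
$\Phi'>C>4/3$.

On $[76,77]$ the function $\ln\varphi$ is convex: its second derivative at $76+x$ has the
sign of $76(C-1)-x^C>0$. The function $\Phi\circ r$ is concave on each of $[76,D_*]$ and
$[D_*,77]$. Inequality (\ref{last}) holds at $76$, $D_*$ and $77$, so it holds on the whole
interval.
\end{proof}

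\end{document}
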